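# The Cut Complexity of Stochastic Dual Dynamic Integer Programming on Weakly Coupled Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic dual dynamic integer programming (SDDiP), due to Zou, Ahmed and Sun, bounds a multistage stochastic integer program from below by linear cuts in binary state variables. Its known guarantees allow exponentially many cuts. We determine how far this can be improved for weakly coupled problems. In these, $d$ heterogeneous units with $K$ states each face common stage-wise independent noise and interact only through linking constraints with penalized continuous slacks. We average costs over the units, assume that unit contributions and linking multipliers have Euclidean norm at most one, and code unit states by indicator variables. For $d\ge12$ and $\varepsilon\le1/20$, the worst-case number of cuts per stage needed to certify the optimal value within $\varepsilon$ per stage is then

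$$K^{\Theta(\min\{d,\ \varepsilon^{-2}\})}.$$

The upper bound is constructive. It is independent of the horizon, the number of realizations and the number of linking constraints. The lower bound needs only one linking constraint. The same order is sharp for approximating a cost-to-go function at all states at once. We also show that $2^{\Omega(d)}$ cuts can be necessary for a fixed $\varepsilon$ if states are coded by binary expansion, if one binary variable enters the linking constraints, or if SDDiP starts from constant bounds and uses only tight cuts.

**Keywords:** multistage stochastic integer programming, binary state variables, cut complexity, weakly coupled dynamic programs, lower bounds

## 1 Introduction

We study how many cuts a nested decomposition method needs when the state consists of many binary variables. This section states the question, reviews related work, and summarizes the results.

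### 1.1 Cuts for Multistage Stochastic Integer Programs

A multistage stochastic integer program (MSIP) with stage-wise independent data has one expected cost-to-go function $\mathcal Q_t$ per stage. Stochastic dual dynamic programming (SDDP) [12] replaces $\mathcal Q_t$ by a maximum of affine functions, called cuts. Zou, Ahmed and Sun [18] observed that integrality is no obstacle when the state is binary, since every function of binary variables is such a maximum. Their algorithm, SDDiP, converges finitely with probability one when its cuts are valid, finite in number, and tight at the trial states. Other states are first replaced by binary expansions.

This argument allows one cut for every state. Yet the experiments in [18] reach moderate gaps with up to 3000 binary state variables. Their generation expansion and airline models consist of small subsystems, namely technologies or itineraries, tied together by a few demand or capacity rows. Such problems are called *weakly coupled*. We ask how many cuts they need, and whether tightness and binary expansion are compatible with that number.

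### 1.2 Prior Work

The iteration bounds of Lan [10] and of Zhang and Sun [16] for SDDP-type methods are exponential in the state dimension. The latter paper shows that this dependence is necessary for its algorithms in general. For SDDiP with $k$ binary state variables, $T$ stages and bounded stage costs, Leclère [11] bounds the expected number of iterations with gap above $\varepsilon T$ by $O(2^kT/\varepsilon)$. Dimension-free bounds are known for deterministic convex problems [5] and strongly convex stochastic problems [4]. They grow at least exponentially with $T$ and exclude integer variables.

Lagrangian relaxation of weakly coupled dynamic programs is classical [1]. For units that share a random signal, Brown and Zhang [8] obtain asymptotically optimal bounds from multipliers that depend on the signal's history. Read as cuts, such multipliers require one cut per node of the scenario tree. Dual approximate dynamic programming [6] avoids this growth by restricting the multipliers to a process chosen by the user. We know of no earlier bound on the number of cuts for this class that is independent of both the dimension and the horizon.

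Several of our tools come from elsewhere.

- Independent randomization of the units is used by Bonnans et al. [7] to bound relaxation gaps.
- Dual ascent with sampled units appears in Seguret et al. [14]. We analyze it with Zinkevich's regret inequality [17].
- The uniform approximation result combines the perceptron argument with a theorem of Talagrand [15].
- Conditioning on the index of a maximizer is a standard information-theoretic device [13]. The order $\varepsilon^{-2}$ has an analogue in the information complexity of stochastic convex optimization [3].
- Our example on tight cuts adapts Feldman's example of overfitting [9].

### 1.3 Contributions

Consider $d$ units with $K$ states each, coded by indicator variables, under assumptions (A1) and (A2) of Section 2.

1. We construct fewer than $K^n$ cuts per stage, each derived from cuts of the next stage, together with a policy. The expected difference between the policy's cost and the lower bound is at most $T(2/\sqrt n+1/\sqrt d)$. The main observation is that $n$ steps of sampled dual ascent on the entire scenario tree produce prices that depend on the past only through the states of the sampled units.
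2. We show that $K^{O(1/\varepsilon^2)}$ cuts approximate a cost-to-go function at every state, within $\varepsilon$ per remaining stage.
3. We prove a lower bound that matches both results up to a constant in the exponent, however the cuts are generated.
4. We give instances that need $2^{\Omega(d)}$ cuts for a fixed accuracy under any one of three changes: an affinely dependent coding of the states, a binary variable in the linking constraints, or a run of SDDiP from constant bounds with tight cuts only.

Section 2 defines the problem class. Section 3 gives the algorithm and Section 4 the matching lower bound. Section 5 treats the three changes, and Section 6 concludes.

## 2 Weakly Coupled MSIP with Binary State Variables

The random data $\xi_1,\dots,\xi_T$ are independent, and each has at most $N$ realizations. Every unit has a state in a set $S$ of size $K\ge2$. The joint state is $x\in S^d$, with a given initial value $x^0$. All norms are Euclidean unless indicated.

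In stage $t$, after $\xi_t=\xi$ is observed, a unit $i$ in state $s$ takes a decision

$$(s',c,a)\in X_{ti}(s,\xi)\subseteq S\times\mathbb R\times\mathbb R^m.$$

Here $s'$ is its next state, $c$ is its cost, and $a$ is its contribution to the $m$ linking constraints, net of its share of their right-hand side. Local variables, which may be integer, have been projected out. The stage cost is $\frac1d\sum_ic_i+g_t(\frac1d\sum_ia_i,\xi)$. We assume the following.

**(A1)** Each $X_{ti}(s,\xi)$ is nonempty and compact, and $\|a\|\le1$ on it.

**(A2)** We have $g_t(w,\xi)=\max\{\lambda^\top w:\lambda\in\Lambda_t(\xi)\}$, where $\Lambda_t(\xi)$ is a polytope that contains $0$ and lies in the unit ball.

By linear programming duality, (A2) describes linking constraints with penalized continuous slacks. Examples with $m=1$ are $\max\{w,0\}$ and $|w|$. The function $g_t$ is nonnegative and 1-Lipschitz. The two unit norms fix the scale: if they are $A$ and $R$ instead, replace $\varepsilon$ by $\varepsilon/(AR)$ in the cut counts below.

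For $\psi:S^d\to\mathbb R$, define

$$(\mathcal B_t\psi)(x)=\mathbb E\min\Big\{\frac1d\sum_ic_i+g_t\Big(\frac1d\sum_ia_i,\xi_t\Big)+\psi(x'):\ (x_i',c_i,a_i)\in X_{ti}(x_i,\xi_t)\ \ \forall i\Big\}.$$

Then $\mathcal Q_T=0$ and $\mathcal Q_{t-1}=\mathcal B_t\mathcal Q_t$. The optimal value is $v^*=\mathcal Q_0(x^0)$.

The binary state variables are the indicators of the events $x_i=s$. For $K=2$ this amounts to one bit per unit. A *cut* is an affine function of these variables, that is, a separable function $\ell(x)=\sum_i\ell_i(x_i)$.

**Definition 1.** An *$M$-cut certificate* is a sequence $\psi_1,\dots,\psi_T$, each a maximum of at most $M$ cuts, such that $\psi_T=0$ and

$$\psi_t\le\mathcal B_{t+1}\psi_{t+1}\quad\text{on }S^d,\qquad 1\le t<T.$$

Its *bound* is $LB=(\mathcal B_1\psi_1)(x^0)$, and its *gap* is $v^*-LB$.

Since the operators $\mathcal B_t$ are monotone, $\psi_t\le\mathcal Q_t$ and $LB\le v^*$.

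SDDiP maintains a certificate if it starts from one, for example from $\psi_t=0$ when costs are nonnegative. Indeed, the approximations only increase, and a new cut from any of the four families in [18] satisfies $\ell\le\mathcal B_{t+1}\psi_{t+1}$. These families are the Benders', strengthened Benders', integer optimality and Lagrangian cuts. We call a cut *tight* if it satisfies this inequality with equality at its trial state.

Every function $f$ on $S^d$ is the maximum of the $K^d$ cuts $x\mapsto f(z)-L\,|\{i:x_i\ne z_i\}|$, $z\in S^d$, when $L$ is large. This is the exact representation on which [18] rests. For approximate representation, the dimension can be removed.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under (A1) and (A2), for every $0\le t<T$ and $\varepsilon\in(0,1]$, there is a maximum $\psi$ of at most $K^{C/\varepsilon^2}$ cuts such that*

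$$\mathcal Q_t-\varepsilon(T-t)\le\psi\le\mathcal Q_t\quad\text{on }S^d.$$

The proof is in the Appendix. Applying the theorem with $\varepsilon/T$ in place of $\varepsilon$ gives $0\le\mathcal Q_t-\psi_t\le\varepsilon$ in every stage. Each decision of the ordinary forward step then loses at most $\varepsilon$. Thus $K^{CT^2/\varepsilon^2}$ cuts per stage suffice for that step to define an $\varepsilon T$-optimal policy, whatever $d$ is.

Theorem 1 does not supply a certificate, because its cuts for one stage need not follow from its cuts for the next. We construct one now.

## 3 Certificates from Sampled Units

### 3.1 The Algorithm

Algorithm 1 makes $n$ backward passes. In pass $k$, the linking constraints are priced by an automaton with memory $\sigma\in S^{k-1}$. On seeing $\xi$ in stage $t$, it announces a price $\pi_t^k(\sigma,\xi)\in\Lambda_t(\xi)$ and moves to the memory state $\tau_t^k(\sigma,\xi)$.

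Each unit computes its best response to this automaton. One unit is then sampled, and a simulated copy of it is attached to the automaton. The copy's contribution adjusts the price. We write $\Pi_\Lambda$ for Euclidean projection onto $\Lambda$.

---

**Algorithm 1 :: Cuts from Sampled Units**

Initialize $\pi_t^1\equiv0$, with a single memory state and the trivial transition $\tau_t^1$.

For $k=1,\dots,n$, perform the following steps.

1. *Backward step.* Set $V_{Ti}^k\equiv0$. For $t=T,\dots,1$ and all $i$, $s\in S$, $\sigma\in S^{k-1}$ and $\xi$, solve
$$\min\big\{c+\pi_t^k(\sigma,\xi)^\top a+V_{ti}^k\big(s',\tau_t^k(\sigma,\xi)\big):\ (s',c,a)\in X_{ti}(s,\xi)\big\}.\tag{3.1}$$
Store a minimizer $\rho_{ti}^k(s,\sigma,\xi)$. Let $V_{t-1,i}^k(s,\sigma)$ be the expectation of the optimal value over $\xi_t$.

2. *Cuts.* For all $t$ and $\sigma\in S^{k-1}$, record
$$\ell_{t,\sigma}^k(x)=\frac1d\sum_iV_{ti}^k(x_i,\sigma).$$

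3. *Sampling step.* Draw $i_k$ uniformly from $\{1,\dots,d\}$, independently of the past. For all $t,\sigma,s,\xi$, write $(s',c,a)=\rho_{t,i_k}^k(s,\sigma,\xi)$ and set
$$\tau_t^{k+1}((\sigma,s),\xi)=(\tau_t^k(\sigma,\xi),s'),\qquad \pi_t^{k+1}((\sigma,s),\xi)=\Pi_{\Lambda_t(\xi)}\big(\pi_t^k(\sigma,\xi)+a/\sqrt n\big).$$

Return $\psi_t=\max_{k,\sigma}\ell_{t,\sigma}^k$ for each $t$.

---

The algorithm also defines a policy. Start automaton $k$ at $\sigma_0^k=(x^0_{i_1},\dots,x^0_{i_{k-1}})$. At the outset, each unit $i$ independently draws $\kappa_i$ uniformly from $\{1,\dots,n\}$. It then follows its responses $\rho_{ti}^{\kappa_i}$ to automaton $\kappa_i$. This policy is feasible and nonanticipative. Let $UB\ge v^*$ be its expected cost given $I=(i_1,\dots,i_n)$.

### 3.2 Accuracy

**Theorem 2.** *Under (A1) and (A2), Algorithm 1 solves at most $2dNTK^n$ single-unit problems (3.1) and returns a certificate with fewer than $K^n$ cuts per stage. Moreover,*

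$$\mathbb E_I[UB-LB]\le T\Big(\frac2{\sqrt n}+\frac1{\sqrt d}\Big).$$

*Proof.* Pass $k$ records $K^{k-1}$ cuts per stage and solves $dNTK^k$ problems. Summing over $k$ gives both counts.

**Claim 1.** For all $t\ge1$, $k$ and $\sigma$, we have $\ell_{t-1,\sigma}^k\le\mathcal B_t\psi_t$.

*Proof of Claim 1:* Fix $x$ and $\xi$. Put $\lambda=\pi_t^k(\sigma,\xi)$ and $\sigma'=\tau_t^k(\sigma,\xi)$. Since $\lambda\in\Lambda_t(\xi)$ and $\psi_t\ge\ell_{t,\sigma'}^k$, every feasible joint decision satisfies

$$\frac1d\sum_ic_i+g_t\Big(\frac1d\sum_ia_i,\xi\Big)+\psi_t(x')\ \ge\ \frac1d\sum_i\big[c_i+\lambda^\top a_i+V_{ti}^k(x_i',\sigma')\big].$$

Each bracket is at least the corresponding value of (3.1). Minimize the left side and take expectations. $\diamond$

The output is therefore a certificate, and

$$LB\ge\underline v:=\frac1n\sum_k\ell_{0,\sigma_0^k}^k(x^0).$$

Now follow a scenario $\xi=(\xi_1,\dots,\xi_T)$. Starting from $\sigma_0^k$ and $s_{0i}^k=x_i^0$, define

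$$\sigma_t^k=\tau_t^k(\sigma_{t-1}^k,\xi_t),\qquad \lambda_t^k=\pi_t^k(\sigma_{t-1}^k,\xi_t),\qquad (s_{ti}^k,c_{ti}^k,a_{ti}^k)=\rho_{ti}^k(s_{t-1,i}^k,\sigma_{t-1}^k,\xi_t).$$

For a fixed scenario, these quantities depend on $I$ only through $i_1,\dots,i_{k-1}$. Induction on $t$ gives $\sigma_t^{k+1}=(\sigma_t^k,s_{t,i_k}^k)$. Writing $\hat a_t^k=a_{t,i_k}^k$, we obtain

$$\lambda_t^1=0,\qquad \lambda_t^{k+1}=\Pi_{\Lambda_t(\xi_t)}\big(\lambda_t^k+\hat a_t^k/\sqrt n\big).\tag{3.2}$$

Let $\bar c_t^k$ and $\bar a_t^k$ be the averages of $c_{ti}^k$ and $a_{ti}^k$ over $i$. We suppress the argument $\xi_t$ of $g_t$. Unrolling (3.1) and using stage-wise independence gives

$$\underline v=\mathbb E_\xi\sum_t\frac1n\sum_k\big(\bar c_t^k+(\lambda_t^k)^\top\bar a_t^k\big).$$

Given $I$ and $\xi$, the vectors $a_{ti}^{\kappa_i}$, $i=1,\dots,d$, are independent and have norm at most one. Their average has mean $\frac1n\sum_k\bar a_t^k$, and its mean squared distance from this mean is at most $1/d$. Since $g_t$ is 1-Lipschitz,

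$$UB-\underline v\le\frac T{\sqrt d}+\mathbb E_\xi\sum_t\Delta_t,\qquad \Delta_t:=g_t\Big(\frac1n\sum_k\bar a_t^k\Big)-\frac1n\sum_k(\lambda_t^k)^\top\bar a_t^k.\tag{3.3}$$

**Claim 2.** For every scenario and every $t$, we have $\mathbb E_I\Delta_t\le2/\sqrt n$.

*Proof of Claim 2:* Drop the index $t$. Conditionally on $i_1,\dots,i_{k-1}$, the vectors $\lambda^k$ and $\bar a^k$ are fixed, and $\hat a^k$ has mean $\bar a^k$. The vectors $\hat a^k-\bar a^k$ are thus martingale differences with second moment at most one. It follows that

$$\mathbb E_I\Delta\le\frac1{\sqrt n}+\mathbb E_I\max_{\lambda\in\Lambda}\frac1n\sum_k(\lambda-\lambda^k)^\top\hat a^k.$$

For any $\lambda\in\Lambda$, (3.2) and the nonexpansiveness of projection give

$$\|\lambda^{k+1}-\lambda\|^2\le\|\lambda^k-\lambda\|^2-\frac2{\sqrt n}(\lambda-\lambda^k)^\top\hat a^k+\frac1n.$$

Summing over $k$ and using $\|\lambda^1-\lambda\|\le1$ yields $\sum_k(\lambda-\lambda^k)^\top\hat a^k\le\sqrt n$. $\diamond$

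Combining Claim 2 with (3.3), we find

$$\mathbb E_I[UB-\underline v]\le T\Big(\frac2{\sqrt n}+\frac1{\sqrt d}\Big).\tag{3.4}$$

The theorem follows because $LB\ge\underline v$. □

## 4 A Matching Lower Bound

### 4.1 Load-and-Hold Instances

All our lower bounds use instances with $T=2h$ stages of the following form. In the first $h$ stages there are no costs and no choices, and the noise drives the system to a random state $Y$. In the last $h$ stages the state stays fixed. Each of these stages has expected optimal cost $P(x)$ in state $x$.

Then $\mathcal Q_h=hP$ and $v^*=h\,\mathbb EP(Y)$. Every certificate satisfies

$$LB\le(\mathcal B_1\cdots\mathcal B_h\psi_h)(x^0)=\mathbb E\psi_h(Y).$$

With $\phi=\psi_h/h$, we therefore have

$$\phi\le P\ \text{ on }S^d,\qquad v^*-LB\ge\frac T2\,\mathbb E[P(Y)-\phi(Y)].\tag{4.1}$$

As in [18], cuts must be valid at all states. One can make all states reachable by letting each unit jump anywhere in stage $h$ at a prohibitive cost. This does not affect (4.1).

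The expectation of a cut depends only on the marginal laws of the units. The next lemma says that learning which of a few cuts is active changes those laws little.

**Lemma 1.** *Let $U_1,\dots,U_n$ be independent with common law $\mu$ on $S$. Let $J$ be a function of $U=(U_1,\dots,U_n)$ with at most $M$ values, and let $p_j$ be the conditional law of $U_j$ given $J$.*

*(a) We have $\mathbb E\,\frac1n\sum_j\max_s|p_j(s)-\mu(s)|\le\sqrt{\ln M/(2n)}$.*

*(b) If $\mu$ is uniform, then $\mathbb E\sum_j\|p_j-\mu\|^2\le2\log_KM$.*

*Proof.* Write $H$ for entropy and $\mathrm{KL}$ for relative entropy. By independence and subadditivity,

$$\mathbb E\sum_j\mathrm{KL}(p_j\|\mu)=\sum_j\big[H(U_j)-H(U_j\mid J)\big]\le H(U)-H(U\mid J)\le\ln M.$$

Part (a) follows from Pinsker's and Jensen's inequalities.

For (b), write $\mathrm{KL}(p\|\mu)=\sum_s\varphi(p(s))$, where $\varphi(z)=z\ln(Kz)-z+1/K$. Both $\varphi$ and $\varphi'$ vanish at $1/K$, and $\varphi''(z)=1/z$ is decreasing. By Taylor's formula with integral remainder, $\varphi(z)/(z-1/K)^2$ is decreasing. With $y=1-1/K$, its value at $z=1$ is

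$$\frac{-\ln(1-y)-y}{y^2}=\sum_{r\ge1}\frac{y^{r-1}}{r+1}\ge\sum_{r\ge1}\frac{y^r}{2r}=\frac{\ln K}2.$$

Hence $\mathrm{KL}(p\|\mu)\ge\frac{\ln K}2\|p-\mu\|^2$, which proves (b). □

### 4.2 One Linking Constraint

**Theorem 3.** *Let $K\ge2$, $n\ge1$ and $d\ge12n$. There is an instance satisfying (A1) and (A2), with $m=1$, $T=2n$ and $N=O(n^2K^2)$, for which the following hold whenever $M\le K^{n/48}$.*

*(i) Every $M$-cut certificate has gap greater than $T/(20\sqrt n)$.*

*(ii) Every maximum of $M$ cuts that lies below $\mathcal Q_n$ falls short of it by more than $(T-n)/(10\sqrt n)$ at some state.*

*Proof.* Let $S=\mathbb Z_K$. Form $n$ groups of $G=\lfloor d/n\rfloor\ge12$ units, so that $nG/d\ge12/13$. The remaining units never move and contribute nothing. In stage $j\le h=n$, the noise is a uniform element $U_j$ of $S$, and all units of group $j$ move to state $U_j$.

In a holding stage, the noise is a family $(r_{js})_{j\le n,\,s\in S}$ of four-wise independent uniform signs. Such a family exists on $O(n^2K^2)$ equally likely outcomes [2]. A unit of group $j$ in state $s$ has cost zero and contributes

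$$\alpha_j(s)=\tfrac12(r_{js}-r_{j,s+1}).$$

The linking cost is $g(w)=|w|$.

**Claim 1.** We always have $P(Y)\ge\frac Gd\sqrt{n/6}$.

*Proof of Claim 1:* Here $P(Y)=\frac G{2d}\mathbb E_r|W|$, where $W=\sum_j(r_{j,U_j}-r_{j,U_j+1})$ is a sum of $2n$ four-wise independent signs. Thus $\mathbb E_rW^2=2n$ and $\mathbb E_rW^4\le3(2n)^2$. Hölder's inequality gives

$$\mathbb E_r|W|\ge\frac{(\mathbb E_rW^2)^{3/2}}{(\mathbb E_rW^4)^{1/2}}\ge\sqrt{2n/3}.\qquad\diamond$$

**Claim 2.** If $\phi=\max\{\ell_1,\dots,\ell_M\}\le P$, then

$$\mathbb E\phi(Y)\le\frac Gd\Big(\frac n{2G}+2\log_KM\Big)^{1/2}.$$

*Proof of Claim 2:* Let $J$ be the first index with $\ell_J(Y)=\phi(Y)$. Define $p_j$ as in Lemma 1, with $\mu$ uniform. Given $J$, form a new state $Y'$ by drawing all grouped units independently, those of group $j$ from $p_j$. Each unit has the same conditional law in $Y'$ as in $Y$. Since $\ell_J$ is separable,

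$$\mathbb E\phi(Y)=\mathbb E\ell_J(Y')\le\mathbb EP(Y').$$

Let $\Sigma$ be the sum of the contributions in state $Y'$, and expand $\mathbb E[\Sigma^2\mid J]$. Two units in different groups contribute zero, because distinct signs are uncorrelated. The square of a grouped unit's term contributes $1/2$. Each ordered pair of distinct units in group $j$ contributes

$$\mathbb E_r\Big(\sum_sp_j(s)\alpha_j(s)\Big)^2=\frac14\sum_s\big(p_j(s)-p_j(s-1)\big)^2\le\|p_j-\mu\|^2.$$

Lemma 1(b) now gives $\mathbb E\Sigma^2\le nG/2+2G^2\log_KM$. Finally, $\mathbb EP(Y')=\mathbb E|\Sigma|/d\le(\mathbb E\Sigma^2)^{1/2}/d$. $\diamond$

Since $G\ge12$ and $\log_KM\le n/48$, the two claims imply

$$\mathbb E[P(Y)-\phi(Y)]\ge\frac{12}{13}\Big(\frac1{\sqrt6}-\frac1{\sqrt{12}}\Big)\frac1{\sqrt n}>\frac1{10\sqrt n}.$$

This proves (ii), and (i) follows from (4.1). □

Let $M(d,K,\varepsilon)$ be the least $M$ such that every instance with $d$ units and $K$ states satisfying (A1) and (A2) has an $M$-cut certificate with gap at most $\varepsilon T$. The parameters $T$, $N$ and $m$ are unrestricted.

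**Corollary 1.** *Let $K\ge2$, $d\ge12$ and $0<\varepsilon\le1/20$. Then*

$$\frac1{48}\Big\lfloor\min\Big\{\frac d{12},\frac1{400\varepsilon^2}\Big\}\Big\rfloor\ \le\ \log_KM(d,K,\varepsilon)\ \le\ \min\Big\{d,\Big\lceil\frac9{\varepsilon^2}\Big\rceil\Big\}.$$

*Proof.* For the lower bound, apply Theorem 3 with $n$ equal to the displayed floor. The functions $\mathcal Q_t$ themselves form a $K^d$-cut certificate with gap zero. If $d>n:=\lceil9/\varepsilon^2\rceil$, Theorem 2 gives some $I$ whose certificate has gap at most $3T/\sqrt n\le\varepsilon T$. □

In the same way, Theorems 1 and 3(ii) show that uniform approximation has the worst-case order $K^{\Theta(\min\{d,\varepsilon^{-2}\})}$.

## 5 When Exponentially Many Cuts Are Needed

Algorithm 1 uses indicator variables, has no integer variable outside the units, and does not seek tight cuts. We show that each of these features matters.

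### 5.1 Binary Expansion

Suppose that unit states are coded by an injective map $e:S\to\{0,1\}^k$, and that cuts must be affine in $(e(x_1),\dots,e(x_d))$. If the vectors $e(s)$ are affinely independent, these cuts are exactly the separable functions, and Corollary 1 applies. No other coding has a dimension-free bound.

**Theorem 4.** *Suppose that the vectors $e(s)$, $s\in S$, are affinely dependent. There is $\gamma>0$, depending only on $e$, such that for every $d$ some instance with no linking constraints and unit costs in $\{0,1\}$ needs at least $\exp(\gamma d)$ such cuts for a certificate with gap at most $T/4$. For the binary expansion of $\{0,\dots,K-1\}$ with $K\ge4$, one can take $\gamma=1/8$.*

*Proof.* An affine dependence gives laws $\mu$ and $\nu$ on $S$ with disjoint supports and the same mean of $e$. Let $S_\mu$ be the support of $\mu$, and let $\beta=\min_{s\in S_\mu}\mu(s)$. Take $h=d$, and load unit $i$ in stage $i$ with law $\mu$. In each holding stage, charge one to every unit whose state is in $S_\mu$. Then $P(Y)=1$.

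Let $J$ be the index of the first cut attaining $\phi(Y)$, and let $p_i$ be the law of $Y_i$ given $J$. Put

$$\theta_i=\min_{s\in S_\mu}\frac{p_i(s)}{\mu(s)},\qquad p_i'=p_i-\theta_i\mu+\theta_i\nu.$$

Then $p_i'$ is a probability law with the same mean of $e$ as $p_i$. Its mass on $S_\mu$ is $1-\theta_i\le\beta^{-1}\max_s|p_i(s)-\mu(s)|$.

Given $J$, draw $Y'$ with marginals $p_i'$. Lemma 1(a) yields

$$\mathbb E\phi(Y)=\mathbb E\ell_J(Y')\le\mathbb EP(Y')\le\beta^{-1}\sqrt{\ln M/(2d)}.$$

By (4.1), a gap of at most $T/4$ requires $\mathbb E\phi(Y)\ge1/2$. Hence $\ln M\ge\beta^2d/2$. For binary expansion, take $\mu$ uniform on $\{1,2\}$ and $\nu$ uniform on $\{0,3\}$, so that $\beta=1/2$. □

In particular, a dimension-free bound requires at least $K-1$ binary state variables per unit, whereas binary expansion uses $\lceil\log_2K\rceil$.

### 5.2 A Binary Variable in the Linking Constraint

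**Theorem 5.** *Replace (A2) by the linking cost $g(w)=\min_{y\in\{0,1\}}|w-y|$. For every $d\ge16$, there is an instance with $K=N=2$ and $m=1$ for which every $M$-cut certificate with gap at most $T/16$ has $M\ge\exp(d/8)$.*

*Proof.* Let $S=\{0,1\}$, and load a uniform $Y\in\{0,1\}^d$ in $h=d$ stages, with all contributions zero. In the holding stages let $a_i=x_i$ and $c_i=0$. Then $P(x)=\frac12-|\frac1d\sum_ix_i-\frac12|$, so $\mathbb EP(Y)\ge\frac12-\frac1{2\sqrt d}\ge\frac38$.

Define $J$ as before, and let $q_i=\Pr(Y_i=1\mid J)$. Draw an independent uniform $\omega\in[0,1]$, and put $Y_i'=\mathbf 1[\omega\le q_i]$. Choosing $y=\mathbf 1[\omega\le1/2]$ in the linking cost and applying Lemma 1(a) gives

$$\mathbb E\phi(Y)=\mathbb E\ell_J(Y')\le\mathbb EP(Y')\le\mathbb E\,\frac1d\sum_i\big|q_i-\tfrac12\big|\le\sqrt{\ln M/(2d)}.$$

By (4.1), a gap of at most $T/16$ requires $\mathbb E\phi(Y)\ge1/4$. Hence $\ln M\ge d/8$. □

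### 5.3 Tight Cuts

Tightness is what makes SDDiP exact. It can also prevent the algorithm from finding a small approximate certificate, even when convexifying the units loses nothing at any trial state.

**Theorem 6.** *For every $d\ge8$, there is an instance satisfying (A1) and (A2), with $K=N=2$, $m=d$ and $T=2\lceil d/6\rceil$, that has the following properties.*

*(i) Some one-cut certificate has gap $T/(4\sqrt d)$.*

*(ii) Suppose that SDDiP starts from a certificate of constant functions and adds only tight cuts. Its gap is at least $T/128$ as long as it has sampled fewer than $2^{d/6-1}$ forward paths in total.*

*(iii) If each unit is formulated by its convex hull, Benders' and strengthened Benders' cuts are tight. Part (ii) then covers every combination of the four cut families of [18].*

*Proof.* Let $S=\{-1,1\}$ and $h=\lceil d/6\rceil$. By the Gilbert–Varshamov bound for linear codes, there is a subgroup $\mathcal C$ of $\{-1,1\}^d$, under coordinatewise multiplication, with $2^h$ elements and minimum Hamming distance at least $d/4$.

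Start from the all-ones vector $\mathbf 1$. In stage $j\le h$, multiply the state by the $j$-th generator of $\mathcal C$ with probability $1/2$. Then $Y$ is uniform on $\mathcal C$.

The holding stages are deterministic, with $g(w)=\|w\|_1/\sqrt d$. Let $\mathbf e_i$ be the $i$-th coordinate vector. Unit $i$ in state $s$ pays $(1-s)/16$ and has two kinds of decision:

- It may contribute $s\mathbf e_i/2$.
- It may choose $z\in\mathcal C$ with $z_i=-s$, pay a further $1/4$, and contribute $s\mathbf e_i/2-z/(2\sqrt d)$.

Assumptions (A1) and (A2) hold. Parity constraints give each unit a mixed integer description with polynomially many variables and rows. Put $b(x)=\frac1{16d}\sum_i(1-x_i)$.

Let $x\in\mathcal C$. If every unit takes the first decision, the stage cost is $b(x)+1/(2\sqrt d)$. Under the price $\lambda=x/\sqrt d$, a decision of the second kind changes a unit's priced cost by $1/4-x^\top z/(2d)$. This is nonnegative, because $z\ne x$ implies $x^\top z\le d/2$. Therefore

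$$P(x)=b(x)+\frac1{2\sqrt d},\qquad x\in\mathcal C.\tag{5.1}$$

The pricing argument also applies to the convex hulls of the units. That relaxation is thus exact at every trial state, in the loading stages because there are no choices. This proves (iii).

For (i), take $\psi_t=(T-t)b$ for $t\ge h$, and $\psi_t=\mathcal B_{t+1}\psi_{t+1}$ for $t<h$. These functions are separable, and they form a certificate since $P\ge b$. By (5.1), the gap is $h/(2\sqrt d)$.

For (ii), let $x\in\mathcal C$, and let $x^{(i)}$ be $x$ with coordinate $i$ reversed. In state $x^{(i)}$, let unit $i$ choose $z=x$ and let all other units take the first decision. The average contribution is $(x^{(i)}-x/\sqrt d)/(2d)$. Since $d\ge8$,

$$P(x^{(i)})\le b(x^{(i)})+\frac1{4d}+\frac1{2\sqrt d}-\frac{d-2}{2d^2}\le b(x^{(i)})+\frac1{2\sqrt d}-\frac1{8d}.$$

Suppose that a cut $\ell\le P$ satisfies $\ell(x)=P(x)$. The separable function $\ell-b-1/(2\sqrt d)$ vanishes at $x$ and drops by at least $1/(8d)$ for each reversed coordinate. Consequently,

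$$\ell(z)\le P(z)-\frac1{32}\qquad\text{for all }z\in\mathcal C\setminus\{x\}.\tag{5.2}$$

A constant below $P$ is at most $P(\mathbf 1)$. By (5.1), it satisfies (5.2) with $x=\mathbf 1$.

Each forward path stays at one codeword $x$ from stage $h$ on. By backward induction and tightness, each cut that this path adds to $\psi_t$, for $t\ge h$, has value $(T-t)P(x)$ at $x$. Every cut added to $\psi_h$, divided by $h$, therefore satisfies (5.2) for a visited codeword. After $F$ paths, (4.1) gives

$$v^*-LB\ge\frac T{64}\Big(1-\frac{F+1}{2^h}\Big).$$

This is at least $T/128$ when $F<2^{h-1}$. □

## 6 Concluding Remarks

Under (A1) and (A2), and with indicator state variables, the exponent in the number of cuts grows with the number of units only until that number is of order $\varepsilon^{-2}$. Beyond this point it is set by the accuracy, however long the horizon. Binary expansion and exclusive use of tight cuts can each destroy this property.

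These are worst-case results, and we have not tested them computationally. The constants are large, and accuracy is measured against the penalty scale, so the upper bounds say little about hard linking constraints. The lower bounds concern certificates with one cost-to-go approximation per stage, as in [18]. They do not show that good policies are hard to find.

The policy of Theorem 2 is directed by prices. For the ordinary forward step we have only the existence bound $K^{O(T^2/\varepsilon^2)}$. Whether the horizon can be removed from that exponent remains open.

## Appendix

We use the following consequence of the majorizing measure theorem.

**Theorem (Talagrand [15]).** *There is an absolute constant $L$ with the following property. Let $Z$ be a finite subset of a Euclidean space with $0\in Z$, and let $\zeta$ be a standard Gaussian vector. Then there are vectors $u_2,u_3,\dots$ such that*

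$$\|u_j\|\sqrt{\ln j}\le L\,\mathbb E\max_{z\in Z}\langle\zeta,z\rangle\quad\text{for all }j,$$

*and $Z$ lies in the closed convex hull of $\{0,u_2,u_3,\dots\}$.*

*Proof of Theorem 1.* After deleting the first $t$ stages, we may assume $t=0$. If $d\le4/\varepsilon^2$, the exact representation by $K^d$ cuts suffices. Otherwise put $\delta=\varepsilon/2$, so that $1/\sqrt d\le\delta$.

Let $\mathcal H$ be the finite-dimensional space of nonanticipative $\mathbb R^m$-valued processes, with inner product

$$\langle\lambda,a\rangle=\frac1T\,\mathbb E\sum_t\lambda_t^\top a_t.$$

Let $\mathcal L$ be the set of processes with $\lambda_t\in\Lambda_t(\xi_t)$ for all $t$. It is compact and convex, contains $0$, and lies in the unit ball of $\mathcal H$.

For $\lambda\in\mathcal L$, let $f_{is}(\lambda)$ be the minimum of $\frac1T\mathbb E\sum_t(c_t+\lambda_t^\top a_t)$ over the policies of unit $i$ started in state $s$. This function is concave and continuous. Fix a minimizing policy, and let $a_{is}(\lambda)\in\mathcal H$ be its process of contributions. This process is a supergradient of $f_{is}$ at $\lambda$ and has norm at most one. Put

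$$D(x,\lambda)=\frac1d\sum_if_{i,x_i}(\lambda).$$

By (A2), $T\,D(\cdot,\lambda)$ is a cut that lies below $\mathcal Q_0$.

The recursion (3.1) is the dynamic program of a unit facing the price process $\lambda^k\in\mathcal L$. Hence the quantity $\underline v$ in Section 3 equals $\frac Tn\sum_kD(x^0,\lambda^k)$. Apply (3.4) with an arbitrary initial state $x$ and let $n\to\infty$. This gives

$$\mathcal Q_0(x)\le T\max_{\lambda\in\mathcal L}D(x,\lambda)+\delta T\qquad\text{for all }x\in S^d.\tag{A.1}$$

It remains to find a small set of prices that contains a $\delta$-maximizer of $D(x,\cdot)$ for every $x$.

For $\lambda\in\mathcal L$, consider the set

$$Z(\lambda)=\{0\}\cup\Big\{\frac1d\sum_ia_{i,x_i}(\lambda):\ x\in S^d\Big\}.$$

The usual bound on a maximum of $K+1$ centered Gaussian variables gives

$$\mathbb E\max_{z\in Z(\lambda)}\langle\zeta,z\rangle\le\frac1d\sum_i\mathbb E\max\Big\{0,\max_s\langle\zeta,a_{is}(\lambda)\rangle\Big\}\le\sqrt{2\ln(K+1)}\le2\sqrt{\ln K}.$$

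Let $B=4L^2\ln K$. For each $\lambda$, fix vectors $u_j(\lambda)$ given by Talagrand's theorem for $Z(\lambda)$. They satisfy $\|u_j(\lambda)\|^2\le B/\ln j$ and do not depend on $x$. Define the $j$-th *successor* of $\lambda$ by

$$\lambda[j]=\Pi_{\mathcal L}\Big(\lambda+\frac{\delta\ln j}B\,u_j(\lambda)\Big),\qquad j\ge2.$$

Let $\mathcal N$ be the set of prices $0[j_1]\cdots[j_r]$ with $r\ge0$ and $\sum_q\ln j_q\le B/\delta^2$. Each such word satisfies $1\le\exp(2B/\delta^2)\prod_qj_q^{-2}$. Summing over words, we obtain

$$|\mathcal N|\le\exp(2B/\delta^2)\sum_{r\ge0}\Big(\sum_{j\ge2}j^{-2}\Big)^r\le3K^{32L^2/\varepsilon^2}.$$

Now fix $x$, and let $\lambda^*$ maximize $D(x,\cdot)$ over $\mathcal L$. Suppose that $D(x,\lambda)<D(x,\lambda^*)-\delta$. By concavity, the element $z=\frac1d\sum_ia_{i,x_i}(\lambda)$ of $Z(\lambda)$ satisfies $\langle z,\lambda^*-\lambda\rangle>\delta$. Since $z$ lies in the closed convex hull of $0$ and the $u_j(\lambda)$, some $j$ has $\langle u_j(\lambda),\lambda^*-\lambda\rangle>\delta$. For this $j$,

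$$\|\lambda[j]-\lambda^*\|^2\le\|\lambda-\lambda^*\|^2-\frac{2\delta^2\ln j}B+\frac{\delta^2\ln j}B=\|\lambda-\lambda^*\|^2-\frac{\delta^2\ln j}B.$$

Start at $\lambda=0$, and take such a successor as long as $\lambda$ is not a $\delta$-maximizer. The initial squared distance to $\lambda^*$ is at most one, so the indices used satisfy $\sum_q\ln j_q\le B/\delta^2$. Every index is at least two. The process therefore stops, and it stops at a $\delta$-maximizer that belongs to $\mathcal N$.

By (A.1), the function $\psi=T\max_{\lambda\in\mathcal N}D(\cdot,\lambda)$ satisfies $\mathcal Q_0-\varepsilon T\le\psi\le\mathcal Q_0$. The theorem holds with $C=32L^2+4$. □
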